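\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{How Much Exploration Does Surrogate-Guided Adaptive Importance Sampling Need?\\
A Sharp Threshold for Two Analytic Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive importance samplers for failure probabilities that train a Gaussian process surrogate on their own draws. The \texttt{KDE-AIS} method of Renganathan and Booth draws from the input density with a vanishing probability $\eta_n$, and relies on $\sum_n\eta_n=\infty$ to find every failure region. We show that this is not enough, and we determine what is enough for two kernels with fixed hyperparameters and a fixed positive nugget. Let $\eta_n$ be nonincreasing and let $S_n=\sum_{j<n}\eta_j$. Put $L_n=\log n/\log\log n$ for the squared exponential kernel and $L_n=\log n$ for the rational quadratic kernel. Consider input densities on a cube that are bounded above and below, and nondegenerate continuous limit states that are analytic near the failure set. The proposals approach the zero-variance density in time-averaged total variation on all such problems if and only if $\liminf_n\log(n/S_n)/L_n=0$. Every schedule $\eta_n\asymp n^{-\gamma}$ therefore fails. In every dimension there is a smooth problem on which, with probability $0.99$, the limiting proposal omits $99\%$ of the failure probability. For $\gamma\le1$ this happens although failures are observed in the omitted region infinitely often. For the squared exponential kernel without a nugget, we give a one-dimensional analytic example on which no vanishing schedule works.
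\end{abstract}

\section{Introduction}\label{sec:intro}

In reliability analysis, a rare failure event is often accessible only through a costly computer model. Let $g:\X\to\R$ be such a limit state function on $\X=[0,1]^d$, let $t$ be a threshold, and let $p$ be a known input density. The failure set and its probability are
\[
F=\{\x\in\X:g(\x)>t\},\qquad P_F=\int_F p(\x)\,d\x .
\]
Importance sampling (IS) estimates $P_F$ by averaging $\one_Fp/q$ over draws from a proposal $q$. One draw has variance
\[
V(q)=\int_F\frac{p(\x)^2}{q(\x)}\,d\x-P_F^2,
\]
which vanishes at $q^\star=\one_Fp/P_F$.

Renganathan and Booth \cite{RB} propose to learn $q^\star$ in a single stage. Their method, \texttt{KDE-AIS}, fits a Gaussian process (GP) to all evaluations made so far and turns the fit into an approximation $\widehat q_n$ of $q^\star$. The next evaluation is drawn from
\begin{equation}\label{eq:mix}
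q_n=(1-\eta_n)\,\widehat q_n+\eta_n\,p .
\end{equation}
The exploration weight $\eta_n$ has to balance two costs. We write $q(A)=\int_Aq$.

\begin{proposition}\label{prop:cost}
Every proposal of the form \eqref{eq:mix} satisfies $\|q_n-q^\star\|_{\TV}\ge(1-P_F)\eta_n$. For every $B\subset F$ with $p(B)>0$, it also satisfies $V(q_n)\ge p(B)^2/q_n(B)-P_F^2$.
\end{proposition}
\begin{proof}
We have $q^\star(F^c)=0$ and $q_n(F^c)\ge\eta_n(1-P_F)$. The second claim is the Cauchy--Schwarz inequality on $B$.
\end{proof}

Fast convergence thus needs a small $\eta_n$, while neglecting any part of $F$ makes the variance diverge. The convergence theorem of \cite{RB} \emph{assumes} that the surrogate eventually classifies $F$ correctly (Assumption~2 there). The argument offered for this is that $\sum_n\eta_n=\infty$ makes the design dense, and the recommended schedule is $\eta_n=\min\{1,cn^{-\gamma}\}$ with $0<\gamma<1$.

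We ask how fast $\eta_n$ may decay if the accuracy of the surrogate is to be proved. Density of the design turns out to be the wrong criterion. With an analytic kernel, the many evaluations in a known failure region constrain the surrogate everywhere, and they can outweigh the direct evidence from another region forever. We call this \emph{lock-in}, and we find exactly how much exploration prevents it.

\subsection{Related work}

Proposals built from GP exceedance probabilities go back at least to \cite{Dubourg,Dalbey}, and defensive mixtures to \cite{Hesterberg}. Delyon and Portier \cite{DP} prove convergence with a vanishing defensive weight when the proposal is a kernel density estimate (KDE) of the weighted draws. That estimate is local and involves no regression surrogate. Our results do not contradict the conditional theorem of \cite{RB}. They show that its hypothesis on the surrogate can fail under the recommended schedules.

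The closest negative result that we know is due to Yarotsky \cite{YarEI}. He shows that expected improvement with a Gaussian kernel can miss the optimum of a smooth function of one variable. The cause is that the posterior variance can vanish far from the data, as observed by Vazquez and Bect \cite{VB}; see also \cite{KO}. In Yarotsky's example the design is not dense, and he notes that interleaving a dense sequence restores consistency. Our examples persist under that remedy. Lower bounds for misspecified GP bandits \cite{BK} use a fixed uniform distance between the target and the model class. Here the target is a uniform limit of model functions, and the failure comes from the imbalance of the design.

Several ingredients are known. The dependence of a misspecified fit on the design distribution is the subject of covariate shift \cite{Shimodaira}. Polynomial growth bounds are a standard way to quantify analytic extrapolation \cite{DT}. Geometric approximation away from singularities was studied in \cite{ST}. Our example without a nugget is a form of the Runge phenomenon for Gaussian interpolation \cite{PD}, and its proof uses an error formula from \cite{YarInt}. We are not aware of an earlier necessary and sufficient condition on the exploration schedule of a GP-guided importance sampler.

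\subsection{Contributions}

The first three results concern the squared exponential (SE) and rational quadratic (RQ) kernels with a positive nugget, in any dimension and in the setting of Section~\ref{sec:background}.
\begin{enumerate}
\item We characterize the nonincreasing schedules for which the proposals converge to $q^\star$, on time average, for all nondegenerate continuous limit states that are analytic near the failure set (Theorem~\ref{thm:main}). The positive half makes no assumption on the accuracy of the surrogate.
\item For every other schedule we construct a smooth rare-event problem on which the sampler omits almost all of the failure probability, with probability close to one. Hence no schedule gives both a guarantee on this class and a polynomial rate of convergence (Corollary~\ref{cor:rate}).
\item For the SE kernel and polynomial schedules, lock-in has positive probability whenever $g$ agrees with a function of the native space near that function's nonempty failure set. The size and position of the other failure regions are irrelevant (Theorem~\ref{thm:generic}).
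\item For the SE kernel with no nugget, we give a monotone analytic limit state in one dimension on which every vanishing schedule fails almost surely (Theorem~\ref{thm:interp}).
\end{enumerate}

Section~\ref{sec:background} fixes the setting and Section~\ref{sec:lock} explains lock-in. Section~\ref{sec:theory} states the threshold, Section~\ref{sec:examples} gives further examples, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendix.

\section{Background}\label{sec:background}

We write $|A|$ for the volume of a set $A$ and $\|\cdot\|_\infty$ for the supremum norm on $\X$. The constant $C$ may change from line to line.

\subsection{Gaussian process surrogates}

The prior is centered and has one of the following kernels, with fixed $\ell,a>0$. To each kernel we attach a scale $L_n$, defined for $n\ge16$:
\[
\begin{array}{lll}
\text{SE:}&k(\x,\x')=\exp\!\big(-|\x-\x'|^2/(2\ell^2)\big),\qquad&L_n=\log n/\log\log n,\\[3pt]
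\text{RQ:}&k(\x,\x')=\big(1+|\x-\x'|^2/\ell^2\big)^{-a},&L_n=\log n .
\end{array}
\]
The observations $\mathbf g_n=(g(\x_i))_{i\le n}$ are exact. With $K_n=(k(\x_i,\x_j))_{i,j\le n}$, $\mathbf k_n(\x)=(k(\x_i,\x))_{i\le n}$ and a nugget $\tau^2$, the posterior mean and variance are
\[
\mu_n(\x)=\mathbf k_n(\x)^\top(K_n+\tau^2I)^{-1}\mathbf g_n,\qquad
\sigma_n^2(\x)=1-\mathbf k_n(\x)^\top(K_n+\tau^2I)^{-1}\mathbf k_n(\x).
\]
The formulas in \cite{RB} leave the kernel unspecified and have $\tau=0$. For analytic kernels $K_n$ is so ill-conditioned that a small nugget is customary. We take $\tau>0$ fixed, however small, and treat $\tau=0$ in Section~\ref{sec:interp}.

Let $\HH$ be the native (reproducing kernel Hilbert) space of $k$ on $\X$. For $\phi\in\HH$ put
\[
\|\phi\|_n^2=\|\phi\|_\HH^2+\tau^{-2}\sum_{i\le n}\phi(\x_i)^2,\qquad
\LL_n(\phi)=\|\phi\|_\HH^2+\tau^{-2}\sum_{i\le n}\big(\phi(\x_i)-g(\x_i)\big)^2 .
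\]
It is standard \cite{Kanagawa} that $\mu_n$ minimizes $\LL_n$ and that $\sigma_n(\x)=\sup\{|\psi(\x)|:\|\psi\|_n\le1\}$. In particular, $\sigma_n$ is nonincreasing in $n$. With $J_n=\LL_n(\mu_n)$, expanding the quadratic gives
\begin{equation}\label{eq:basic}
\LL_n(\phi)=J_n+\|\phi-\mu_n\|_n^2,\qquad\text{and so}\qquad
|\mu_n-\phi|\le\sigma_n\sqrt{\LL_n(\phi)} .
\end{equation}
A Cholesky factorization in $J_n=\mathbf g_n^\top(K_n+\tau^2I)^{-1}\mathbf g_n$ gives the identity \cite{ZK}
\begin{equation}\label{eq:online}
J_n=\sum_{j<n}\frac{\big(g(\x_{j+1})-\mu_j(\x_{j+1})\big)^2}{\sigma_j^2(\x_{j+1})+\tau^2}.
\end{equation}
Every $\psi\in\HH$ is $C\|\psi\|_\HH$-Lipschitz. For $0<s\le1$, divide $\X$ into $O(s^{-d})$ cells on which functions of norm at most one vary by at most $s/2$. Once a cell contains $4\tau^2/s^2$ design points, $\sigma_n\le s$ on that cell. Thus every design satisfies
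\begin{equation}\label{eq:count}
\#\{j:\sigma_j(\x_{j+1})>s\}\le Cs^{-d-2},
\end{equation}
and $\|\sigma_n\|_\infty\to0$ for every dense design.

\subsection{Adaptive importance sampling}

Throughout, $p$ is bounded above and below by positive constants, and $\alpha\in(0,1]$ is fixed. As in \cite{RB}, with $\Phi$ the standard normal distribution function, let
\[
\pi_n=\Phi\Big(\frac{\mu_n-t}{\sigma_n}\Big),\qquad Z_n=\int_\X\pi_n^\alpha\,p,\qquad
q_n^\dagger=\frac{\pi_n^\alpha\,p}{Z_n},\qquad r_n=\int_\X|\pi_n-\one_F|\,p .
\]
For $n=0,1,\dots$ the sampler draws one point $\x_{n+1}$ from \eqref{eq:mix}. We write $\mathcal F_n$ for everything generated before that draw. A \emph{schedule} is a deterministic, positive, nonincreasing sequence with $\eta_0=1$ and $\eta_n\to0$. Seed points correspond to initial terms equal to one. The expected number of exploratory draws is
\[
S_n=\sum_{j<n}\eta_j,\qquad 1\le S_n=o(n).
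\]

We allow $\widehat q_n$ to be any density on $\X$, computed from the data and auxiliary randomness, with $\|\widehat q_n-q_n^\dagger\|_{\TV}\le\eta_n$. This reflects the requirement in \cite{RB} that $\eta_n$ dominate the KDE error, which can be reduced without evaluating $g$. The choice $\widehat q_n=q_n^\dagger$ is included. We have
\begin{equation}\label{eq:tv}
\|q_n-q_n^\dagger\|_{\TV}\le2\eta_n,\qquad
\|q_n^\dagger-q^\star\|_{\TV}\le\frac1{P_F}\int|\pi_n^\alpha-\one_F|\,p\le\frac{r_n^\alpha}{P_F},
\end{equation}
where the last step uses $|\pi_n^\alpha-\one_F|\le|\pi_n-\one_F|^\alpha$ and Jensen's inequality.

We often use L\'evy's form of the Borel--Cantelli lemma. Almost surely, the number of occurrences in an adapted sequence of events is finite if the sum of their conditional probabilities is finite, and is asymptotic to that sum otherwise.

\subsection{Polynomial approximation}

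Let $\PP_N$ be the polynomials of degree at most $N$ in each variable. The first lemma says that, at a precision polynomial in $n$, the space $\HH$ behaves like $\PP_N$ with $N$ of order $L_n$.

\begin{lemma}[Effective degree]\label{lem:degree}
There are $C_1,c_1>0$ such that, for all large $n$:
\begin{enumerate}
\item[(i)] every $\psi\in\HH$ is within $n^{-3}\|\psi\|_\HH$ of $\PP_{\lfloor C_1L_n\rfloor}$ in the norm $\|\cdot\|_\infty$;
\item[(ii)] if $N=\lfloor c_1L_n\rfloor$, $P\in\PP_N$ and $\|P\|_\infty\le1$, then some $\phi\in\HH$ has $\|\phi\|_\HH\le n^{1/4}$ and $\|\phi-P\|_\infty\le e^{-N}$.
\end{enumerate}
\end{lemma}

A function is \emph{analytic near} a compact set $K\subset\X$ if it agrees, on a neighborhood of $K$ in $\X$, with a real analytic function defined on an open subset of $\R^d$.

\begin{lemma}[Local approximation]\label{lem:local}
Let $u$ be continuous on $\X$ and analytic near a compact, possibly empty, set $K$. There are a relatively open $U\supset K$, a constant $c\in(0,1/8]$ and $\phi_n\in\HH$ with
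\[
\|\phi_n\|_\HH=O(n^{1/4}),\qquad\|\phi_n-u\|_\infty\to0,\qquad\sup_U|\phi_n-u|=O(e^{-cL_n}).
\]
If $u\ge0$ and $u$ vanishes near $K$, we may also take $\phi_n\ge-O(e^{-cL_n})$ on $\X$.
\end{lemma}
\begin{proof}[Proofs]
See Sections~\ref{app:degree} and~\ref{app:local}.
\end{proof}

We also need the Remez inequality of Brudnyi and Ganzburg \cite{BG}. If $Q$ is a box, $G\subset Q$ is measurable, $|G|\ge(1-v)|Q|$ with $0<v<1$, and $P\in\PP_N$, then
\begin{equation}\label{eq:remez}
\sup_Q|P|\le e^{N\omega(v)}\sup_G|P|,\qquad \omega(v)=d\,\operatorname{arcosh}\frac{1+v^{1/d}}{1-v^{1/d}} .
\end{equation}

\section{Lock-in: how the sampler comes to ignore its data}\label{sec:lock}

\subsection{Posterior variance away from the samples}

The next lemma bounds $\sigma_n$ on a whole box when only part of the box is sampled often.

\begin{lemma}[Extrapolated certainty]\label{lem:var}
For large $n$ and $0\le m<n$, there is an event $\mathcal E_{m,n}$ with $\Pr(\mathcal E_{m,n}\mid\mathcal F_m)\ge1-n^{-2}$ such that the following hold.
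\begin{enumerate}
\item[(i)] On $\mathcal E_{m,n}$, every $\psi\in\HH$ with $\|\psi\|_\HH\le n$ satisfies
\[
\sum_{m\le j<n}\int\min(\psi^2,1)\,q_j\le2\sum_{i\le n}\psi(\x_i)^2+(\log n)^{d+2}.
\]
\item[(ii)] Fix a box $Q\subset\X$, $v\in(0,1)$ and $\beta>0$, and put $\kappa(v)=3C_1\omega(\sqrt v)$. For large $n$, on $\mathcal E_{\lceil n/2\rceil,n}$, if $\sum_{n/2\le j<n}q_j^\dagger\ge\beta n$ on a subset of $Q$ of volume at least $(1-v)|Q|$, then
\[
\sup_Q\sigma_n^2\le e^{\kappa(v)L_n}/n .
\]
\end{enumerate}
How large $n$ must be does not depend on $p$ or $g$. The only properties of the sampler used are that $\x_{j+1}\sim q_j$ given $\mathcal F_j$ and that $\|q_j-q_j^\dagger\|_{\TV}\le2\eta_j$.
\end{lemma}
\begin{proof}
See Section~\ref{app:var}.
\end{proof}

Note that $\kappa(v)\to0$ as $v\to0$. Informally, the draws in a known failure region count at every other location as $ne^{-\kappa L_n}$ observations of the extrapolated value. Exploration supplies about $S_n$ real observations to set against them.

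\subsection{A state that sustains itself}

If the extrapolation prevails, the sampler keeps returning to the known region, which strengthens the extrapolation further.

\begin{lemma}[Lock-in]\label{lem:trap}
Fix $f\in\HH$, constants $\Delta,A,\Lambda>0$ and $v\in(0,1)$, and measurable sets
\[
E\subset\{f\ge t+\Delta\}\ \text{ with }\ |E|\ge1-v,\qquad D\subset\{f\le t-\Delta\}.
\]
Put $\kappa=\kappa(v)$, and fix a schedule with $S_n\le ne^{-2\kappa L_n}$ for all large $n$. Suppose that $|g-f|\le A\one_D$, and that $\theta\le p\le\Lambda\theta$ on $\X\setminus D$ for some $\theta\ge n_0^{-2}$. On the event
\begin{equation}\label{eq:entry}
g(\x_i)=f(\x_i)\ \text{ for all }i\le n_0,\qquad\|\sigma_{n_0}\|_\infty^2\le e^{\kappa L_{n_0}}/n_0,
\end{equation}
the conditional probability given $\mathcal F_{n_0}$ that
\begin{equation}\label{eq:lock}
\|\mu_n-f\|_\infty\to0\qquad\text{and}\qquad q_n\to q^f:=\frac{\one_{\{f>t\}}\,p}{p(\{f>t\})}\ \text{ in total variation}
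\end{equation}
is $1-o(1)$ as $n_0\to\infty$, uniformly over such $p$, $g$ and histories.
\end{lemma}
\begin{proof}
See Section~\ref{app:trap}.
\end{proof}

The limit $q^f$ gives no mass to $D$, even if $g>t$ on most of $D$.

\section{Theoretical properties}\label{sec:theory}

We state the threshold for limit states with the following two properties.

\begin{assumption}[Nondegeneracy]\label{as:nd}
$g$ is continuous, $P_F>0$, and $|\{g=t\}|=0$.
\end{assumption}

\begin{assumption}[Regularity near the failure set]\label{as:an}
$g$ is analytic near $\{g\ge t\}$.
\end{assumption}

Elsewhere $g$ may be an arbitrary continuous function, and it need not belong to $\HH$. The schedule enters through
\[
\rho_n=\frac{\log(n/S_n)}{L_n}.
\]

\begin{theorem}[Exploration threshold]\label{thm:main}
Consider the sampler of Section~\ref{sec:background}, with the SE or RQ kernel and $\tau>0$.
\begin{enumerate}
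\item[(a)] Suppose that $\liminf_n\rho_n=0$. For every $p$, and every $g$ satisfying Assumptions~\ref{as:nd} and~\ref{as:an},
\[
\frac1n\sum_{j<n}\|q_j-q^\star\|_{\TV}\to0\quad\text{almost surely.}
\]
If $\rho_n\to0$, then moreover $r_n\to0$ and $\|q_n-q^\star\|_{\TV}\to0$ almost surely.
\item[(b)] Suppose that $\liminf_n\rho_n>0$, and let $0<\varepsilon<1$. There are $p,g\in C^\infty(\X)$, with $g$ satisfying Assumptions~\ref{as:nd} and~\ref{as:an} and $P_F\le\varepsilon$, and a set $F'\subset F$ with $p(F')\ge(1-\varepsilon)P_F$, such that with probability at least $1-\varepsilon$,
\[
q_n(F')\to0,\qquad\liminf_n\|q_n-q^\star\|_{\TV}\ge1-\varepsilon,\qquad V(q_n)\to\infty .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{app:a} and~\ref{app:b}.
\end{proof}

If $\sum_n\eta_n=\infty$ in (b), then L\'evy's lemma shows that at least $(1-o(1))p(F')S_n$ of the first $n$ evaluations are failures in $F'$. The surrogate is trained on all of them. The three conclusions of (b) also hold for the balance-heuristic mixture $n^{-1}\sum_{j<n}q_j$, since its mass on $F'$ tends to zero. Further, the unbiased estimator that weights each draw by its own proposal has variance $n^{-2}\sum_{j<n}\E V(q_j)$. By Fatou's lemma, the ratio of this variance to that of crude Monte Carlo tends to infinity.

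\begin{corollary}[No polynomial rate]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, suppose that a schedule gives $\|q_n-q^\star\|_{\TV}\to0$ in probability for all smooth $p$ and all smooth $g$ satisfying Assumptions~\ref{as:nd} and~\ref{as:an}. Then, along a deterministic subsequence, every run on every problem satisfies
\[
\frac1n\sum_{j<n}\|q_j-q^\star\|_{\TV}\ge(1-P_F)\,e^{-o(L_n)} .
\]
In particular, if $0<P_F<1$, then $\|q_n-q^\star\|_{\TV}$ is not $O(n^{-\delta})$ for any $\delta>0$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}(b) forces $\liminf_n\rho_n=0$. By Proposition~\ref{prop:cost}, the average is at least $(1-P_F)S_n/n=(1-P_F)e^{-\rho_nL_n}$.
\end{proof}

\subsection{Choosing parameters}

Table~\ref{tab:sched} applies Theorem~\ref{thm:main} to some schedules. The threshold does not depend on $d$, $\alpha$, $\ell$, $a$ or $\tau$.

\begin{table}[htb]
\centering
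\caption{The limit of $\rho_n$, and whether convergence is guaranteed under Assumptions~\ref{as:nd} and~\ref{as:an}.}
\label{tab:sched}
\begin{tabular}{lll}
\toprule
$\eta_n$ for large $n$ & SE kernel & RQ kernel\\
\midrule
$cn^{-\gamma}$, $0<\gamma<1$ & $\infty$ (no) & $\gamma$ (no)\\
$n^{-1/\log\log n}$ & $1$ (no) & $0$ (yes)\\
$\exp(-\sqrt{\log n})$ & $0$ (yes) & $0$ (yes)\\
$c/\log n$ & $0$ (yes) & $0$ (yes)\\
\bottomrule
\end{tabular}
\end{table}

There are two simple ways to do without Assumption~\ref{as:an}.

\begin{proposition}[Two safe choices]\label{prop:safe}
Let $\tau>0$ and let $g$ satisfy Assumption~\ref{as:nd}. Then $r_n\to0$ and $\|q_n-q^\star\|_{\TV}\to0$ almost surely in each of these cases:
\begin{enumerate}
\item[(i)] the kernel is SE or RQ, $g$ is Lipschitz, and $S_nL_n^2/n\to\infty$, as holds for $\eta_n\asymp1/\log n$;
\item[(ii)] $k$ is any continuous kernel with $k(\x,\x)=1$, $g\in\HH$, and the schedule is arbitrary.
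\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{app:safe}.
\end{proof}

The native space of a Mat\'ern kernel is a Sobolev space, so it contains $C^\infty(\X)$. By (ii), a Mat\'ern surrogate succeeds on the problems of Theorem~\ref{thm:main}(b) under every schedule.

\section{Examples}\label{sec:examples}

\subsection{Systems with several failure modes}

The omitted region in Theorem~\ref{thm:main}(b) has small volume, which makes lock-in likely. Lock-in remains possible for regions of any size.

\begin{theorem}\label{thm:generic}
Take the SE kernel, $\tau>0$, any $p$, and a schedule with $\eta_n=O(n^{-\gamma})$ for some $\gamma>0$. Let $f\in\HH$ exceed $t$ somewhere, and let $g$ be any continuous function that equals $f$ on a neighborhood of $\{f\ge t\}$. Then \eqref{eq:lock} holds with positive probability.
\end{theorem}
\begin{proof}
See Section~\ref{app:generic}.
\end{proof}

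For example, consider the series system $g=\max\{k(\cdot,\mathbf a),k(\cdot,\mathbf b)\}$ with $\mathbf a,\mathbf b\in\X$. Let $t\in(0,1)$ be large enough that the two closed failure balls are disjoint. Taking $f=k(\cdot,\mathbf a)$ shows that, with positive probability, the proposals abandon the ball around $\mathbf b$. This $g$ satisfies Assumptions~\ref{as:nd} and~\ref{as:an}, so any schedule with $\rho_n\to0$ recovers both balls almost surely.

\subsection{Exact interpolation}\label{sec:interp}

An interpolating surrogate cannot discount an observation, so one might hope to avoid the problem by taking $\tau=0$. The next example shows that no vanishing schedule then gives a guarantee, even for an analytic limit state with a single failure region.

\begin{theorem}\label{thm:interp}
Take $d=1$, the SE kernel, $\tau=0$, and uniform $p$. For $0<\varepsilon\le1/100$, let
\[
g(x)=\frac{e^{-x^2/(2\ell^2)}}{x+\varepsilon},\qquad t=g(\varepsilon),
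\]
so that $F=[0,\varepsilon)$. For every sequence $\eta_n\to0$ in $[0,1]$, almost surely,
\[
\liminf_n\frac1n\sum_{j<n}\|q_j-q^\star\|_{\TV}\ge\frac1{100}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{app:interp}.
\end{proof}

Here a design concentrated in $F$ makes the interpolant oscillate with exponentially large amplitude outside $F$. The spurious failures then draw the sampler away from $q^\star$.

\section{Conclusions}\label{sec:conc}

When one set of evaluations serves both the proposal and the surrogate, the proposal determines the weight that the surrogate gives to each region. For the SE and RQ kernels with a nugget, a guarantee under Assumptions~\ref{as:nd} and~\ref{as:an} requires the exploratory share $S_n/n$ to be $e^{-o(L_n)}$ along a subsequence. That much also suffices on time average. For these kernels, the convergence theorem of \cite{RB} can therefore be made unconditional on this class, but only with schedules that rule out every polynomial rate.

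\textbf{Known limitations.} The results are asymptotic, and we do not estimate the budget at which lock-in becomes visible. The probability in Theorem~\ref{thm:generic} may be very small. We draw one point per iteration and require the KDE error to be at most $\eta_n$, which excludes a fixed bandwidth. Hyperparameters are fixed, except in the extension at the end of Section~\ref{app:b}. Our statements concern the proposals and their variance. We do not claim that the estimators of $P_F$ in \cite{RB} are inconsistent, since exploratory draws in an omitted region still enter them with large weights.

Two questions remain. We do not know whether Theorem~\ref{thm:main}(a) holds without Assumption~\ref{as:an}. We also do not know the threshold when the length scale is allowed to shrink with $n$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:degree}}\label{app:degree}

Write $k(\x,\x')=\int e^{i\xi\cdot(\x-\x')}s(\xi)\,d\xi$. The elements of $\HH$ are the real functions of the form $\psi(\x)=\int e^{i\xi\cdot\x}h(\xi)s(\xi)\,d\xi$, with $\|\psi\|_\HH^2=\int|h|^2s$.

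\textbf{Part (i).} By the Cauchy--Schwarz inequality, $\psi$ extends holomorphically and
\[
\frac{|\psi(\x+i\y)|^2}{\|\psi\|_\HH^2}\le\int e^{-2\xi\cdot\y}s(\xi)\,d\xi=
\begin{cases}e^{2|\y|^2/\ell^2}&\text{(SE)},\\(1-4|\y|^2/\ell^2)^{-a}&\text{(RQ, }|\y|<\ell/2).\end{cases}
\]
Consider a product of Bernstein ellipses of parameter $R>1$ around $[0,1]$. If $|\psi|\le M$ there, the tensor Chebyshev coefficients of $\psi$ are at most $2^dMR^{-(j_1+\dots+j_d)}$. Truncation to $\PP_N$ leaves an error of at most $d2^dMR^{-N}(1-1/R)^{-d}$. For RQ, fix $R$ close to $1$ to obtain $CR^{-N}\|\psi\|_\HH$. For SE, take $R=\sqrt N$ to obtain $e^{CN}N^{-N/2}\|\psi\|_\HH$. Both bounds are below $n^{-3}\|\psi\|_\HH$ when $N=\lfloor C_1L_n\rfloor$ and $C_1$ and $n$ are large.

\textbf{Part (ii).} Expansion in Chebyshev polynomials shows that the absolute values of the monomial coefficients of $P$ sum to at most $e^{CN}$.

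For SE, let $w(\x)=e^{-|\x|^2/(2\ell^2)}$. The functions $w(\x)\x^{\mathbf j}/(\ell^{|\mathbf j|}\sqrt{\mathbf j!})$ are orthonormal in $\HH$ \cite{SHS}. Take $\phi=wTP$, where $T=\sum_{j\le N}(|\x|^2/(2\ell^2))^j/j!$. Then $\|\phi-P\|_\infty\le C^N/N!\le e^{-N}$ for large $N$. The polynomial $TP$ lies in $\PP_{3N}$ and has coefficient sum at most $e^{CN}$. Hence $\|\phi\|_\HH\le e^{CN\log N}$.

For RQ, take $\phi=\chi P$, where
\[
\chi(\x)=(N/\pi)^{d/2}\int_{[-2,3]^d}e^{-N|\x-\mathbf u|^2}\,d\mathbf u .
\]
On $\X$ we have $0\le1-\chi\le de^{-4N}\le e^{-N}$ for large $N$. The function $\phi$ is entire, and
\[
|\chi(\x+i\y)|\le e^{CN+N|\y|^2-N|\x|^2/2},\qquad|P(\mathbf z)|\le e^{CN}(1+|\mathbf z|)^{dN}.
\]
So $\|\phi(\cdot+i\y)\|_{L^2(\R^d)}\le e^{C_{\y}N}$ for each $\y$. By Plancherel's theorem, $\int|\widehat\phi|^2e^{b|\xi|}\,d\xi\le e^{C_bN}$ for each $b>0$. The kernel is a gamma mixture of Gaussians, so $s(\xi)$ is proportional to
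\[
\int_0^\infty u^{a-1-d/2}\exp\!\big(-u-\ell^2|\xi|^2/(4u)\big)\,du .
\]
Restricting to $1+|\xi|\le u\le2+|\xi|$ gives $s(\xi)\ge C^{-1}e^{-b|\xi|}$ for some $b$. Hence $\|\phi\|_\HH\le e^{CN}$.

In both cases the norm is at most $n^{1/4}$ when $c_1$ is small enough.\qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

We average Taylor polynomials with Bernstein weights, as in \cite{Kirov}. Distances in this proof are in the maximum norm. Put $N=\lfloor c_1L_n\rfloor$, $M=\lfloor N/2\rfloor$ and $j=\lfloor\delta M\rfloor$, with $\delta\in(0,1]$ chosen below.

For $\y\in\X$ within $2h$ of $K$, let $T_\y$ be the Taylor polynomial of $u$ at $\y$ of total degree $j$. By compactness and Cauchy's estimates, we can choose $h>0$ and $C_0>1$, independent of $j$ and $\y$, so that $|T_\y-u|\le C_02^{-j}$ within distance $h$ of $\y$ and $\|T_\y\|_\infty\le C_0^{j+1}$. For all other $\y$, let $T_\y$ be the constant $u(\y)$.

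Given $\x$, let $Y$ have independent coordinates $\mathrm{Binomial}(M,x_i)/M$, and put $P(\x)=\E\,T_Y(\x)$. Then $P\in\PP_N$. Hoeffding's inequality gives $\Pr(|Y-\x|>h)\le2de^{-2Mh^2}$. Choose $\delta$ with $C_0^\delta\le e^{h^2}$, and let $U$ be the set of points at distance less than $h$ from $K$. Then
\[
|P(\x)-u(\x)|\le C\big(2^{-j}+e^{-Mh^2}\big)+\one_{\{\x\notin U\}}\,\E|u(Y)-u(\x)| .
\]
The last term tends to zero uniformly in $\x$. If $u\ge0$ vanishes near $K$, then for small $h$ every $T_\y$ is nonnegative, and so is $P$. Lemma~\ref{lem:degree}(ii), applied to a fixed multiple of $P$, gives $\phi_n$.\qed

\subsection{Proof of Lemma~\ref{lem:var}}\label{app:var}

\textbf{Part (i).} Fix a function $u:\X\to[0,1]$. Since $e^{-u}\le1-u/2$, successive conditioning gives
\[
\E\Big[\exp\Big(\sum_{m\le j<n}\Big(\tfrac12\int u\,q_j-u(\x_{j+1})\Big)\Big)\,\Big|\,\mathcal F_m\Big]\le1 .
\]
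By Lemma~\ref{lem:degree}(i), the ball $\{\|\psi\|_\HH\le n\}$ lies within $n^{-2}$ of a supremum-norm ball of radius $n+1$ in a space of dimension $O((\log n)^d)$. It therefore has a deterministic $1/n$-net of size $\exp(O((\log n)^{d+1}))$. Let $\mathcal E_{m,n}$ be the event that the sum in the exponent is at most $\frac14(\log n)^{d+2}$ for $u=\min(P^2,1)$ and every $P$ in the net. Markov's inequality and a union bound give the stated probability. Passing from $P$ to $\psi$ changes the sum by $O(1)$, which proves (i).

\textbf{Part (ii).} Let $\nu=\sum_{n/2\le j<n}q_j$. Its $L^1$ distance from $\sum_{n/2\le j<n}q_j^\dagger$ is at most $4S_n=o(n)$. Hence $\nu\ge\beta n/2$ on $Q$, outside a set of volume $v|Q|+o(1)$.

Let $\|\psi\|_n\le1$ and put $\lambda_n=(\log n)^{d+2}/\sqrt n$. By (i),
\[
\big|\{|\psi|>\lambda_n,\ \nu\ge\beta n/2\}\big|\le\frac{2\tau^2+(\log n)^{d+2}}{\lambda_n^2\,\beta n/2}=o(1).
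\]
For large $n$, therefore, $|\psi|\le\lambda_n$ on a subset of $Q$ of volume at least $(1-\sqrt v)|Q|$. Apply \eqref{eq:remez} to the polynomial from Lemma~\ref{lem:degree}(i). This gives
\[
\sup_Q|\psi|\le n^{-3}+(\lambda_n+n^{-3})\,e^{C_1\omega(\sqrt v)L_n}.
\]
Every fixed power of $\log n$ is $e^{o(L_n)}$, so the square of the right side is eventually at most $e^{\kappa(v)L_n}/n$. Take the supremum over $\psi$.\qed

\subsection{Proof of Lemma~\ref{lem:trap}}\label{app:trap}

All probabilities are conditional on a history satisfying \eqref{eq:entry}, and $n_0$ is large. Since $q_n^\dagger(\X\setminus D)\le\Lambda\theta/Z_n$ and $\pi_n^\alpha\ge\pi_n$, we always have
\begin{equation}\label{eq:lower}
q_n^\dagger(\x)\ge\Lambda^{-1}\pi_n(\x)\,\big(1-q_n^\dagger(D)\big),\qquad\x\in E .
\end{equation}
Let $m_n=\#\{n_0<i\le n:\x_i\in D\}$ and $b_n=5ne^{-3\kappa L_n/2}$. From $1\le S_n\le ne^{-2\kappa L_n}$ we get
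\[
e^{\kappa L_n}\le\sqrt n,\qquad b_n\ge5S_n,\qquad b_n\ge5n^{1/4}.
\]
Call a time $n\ge n_0$ \emph{locked} if $\|\sigma_n\|_\infty^2\le2e^{\kappa L_n}/n$ and $m_n\le b_n$.

\textbf{Step 1 (The proposal at a locked time).} By \eqref{eq:basic},
\begin{equation}\label{eq:close}
\|\mu_n-f\|_\infty^2\le\frac{2e^{\kappa L_n}}n\Big(\|f\|_\HH^2+\frac{A^2b_n}{\tau^2}\Big)\le Ce^{-\kappa L_n/2}\le\frac{\Delta^2}4 .
\end{equation}
So $\pi_n\ge1/2$ on $E$, and $Z_n\ge\theta|E|/2\ge(1-v)n^{-2}/2$. On $D$ we have $\pi_n\le\Phi(-\Delta n^{1/4}/3)$, because $\sigma_n^2\le2n^{-1/2}$. It follows that $q_n^\dagger(D)\le n^{-2}$. By \eqref{eq:tv} and \eqref{eq:lower},
\begin{equation}\label{eq:step}
q_n(D)\le n^{-2}+2\eta_n,\qquad q_n^\dagger\ge\frac1{4\Lambda}\ \text{ on }E .
\end{equation}

\textbf{Step 2 (All times are locked).} Let $T$ be the first time $n\ge n_0$ that is not locked. The first bound in \eqref{eq:step} and successive conditioning give
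\[
\E\,e^{m_{n\wedge T}}\le\exp\big((e-1)(1+2S_n)\big)\le e^{2+4S_n}.
\]
Thus $\Pr(m_{n\wedge T}>b_n)\le e^{2-b_n/5}\le\exp(2-n^{1/4})$. With probability $1-o(1)$, therefore, $m_{n\wedge T}\le b_n$ for all $n\ge n_0$ and $\mathcal E_{\lceil n/2\rceil,n}$ holds for all $n>2n_0$.

On this event, suppose that $T=n$ is finite. Then $m_n\le b_n$, so the variance condition fails at time $n$. If $n\le2n_0$, this contradicts \eqref{eq:entry}, since $\sigma_n\le\sigma_{n_0}$. If $n>2n_0$, all times in $[n/2,n)$ are locked. The second bound in \eqref{eq:step} then allows Lemma~\ref{lem:var}(ii) with $Q=\X$ and $\beta=1/(10\Lambda)$, again a contradiction. Hence $T=\infty$.

\textbf{Step 3 (The limit).} Now $\mu_n\to f$ uniformly by \eqref{eq:close}, and $\sigma_n\to0$ uniformly. The function $f$ is analytic and not identically $t$, so $\{f=t\}$ is null. Thus $\pi_n\to\one_{\{f>t\}}$ almost everywhere. Dominated convergence and the first bound in \eqref{eq:tv} give $q_n\to q^f$.\qed

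\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:a}

The hypothesis implies $S_n\to\infty$. So the design is almost surely dense, and $\|\sigma_n\|_\infty\to0$. Almost surely, $\mathcal E_{0,n}$ and $\mathcal E_{\lceil n/2\rceil,n}$ hold for all large $n$. We work on a sample path with these properties, on which the countably many applications of L\'evy's lemma and of the martingale strong law below also hold. Implied constants may depend on the path.

\textbf{Step 1 (The surrogate predicts some failure).} We claim that there is $c>0$ with
\begin{equation}\label{eq:Z}
Z_n\ge n^{-d}\qquad\text{for all large $n$ such that }\rho_n\le c .
\end{equation}
Take an open ball $B\subset\X$ and $\delta>0$ with $g\ge t+2\delta$ on $B$. Let $u\ge0$ be continuous, compactly supported in $B$, and equal to $1$ on a smaller ball $B'$. Apply Lemma~\ref{lem:local} to $u$ with $K=\X\setminus B$. Call the resulting functions $u_n$ and the constant $c'$.

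Put $e_i=g(\x_i)-\mu_n(\x_i)$. Since $J_n\le\LL_n(0)=O(n)$, we have $\|\mu_n\|_\HH=O(\sqrt n)$ and $\sum_{i\le n}|e_i|=O(n)$. Differentiating $\LL_n$ at its minimizer in the direction $u_n$ gives
\[
\sum_{i\le n}e_i\,u_n(\x_i)=\tau^2\langle\mu_n,u_n\rangle_\HH=O(n^{3/4}).
\]
Suppose that $\mu_n<t+\delta$ throughout $B$. Then $e_i>\delta$ whenever $\x_i\in B$. By L\'evy's lemma, the left side is then at least
\[
\tfrac\delta2\,\#\{i\le n:\x_i\in B'\}-O(ne^{-c'L_n})\ \ge\ \tfrac\delta4\,p(B')S_n-O(ne^{-c'L_n})
\]
for large $n$. If $\rho_n\le c'/2$, then $S_n\ge ne^{-c'L_n/2}\ge n^{7/8}$, and the two displays are incompatible for large $n$. So $\mu_n\ge t+\delta$ somewhere in $B$. As $\mu_n$ is $O(\sqrt n)$-Lipschitz, $\pi_n\ge1/2$ on a set of volume at least $n^{-d/2}/C$. This proves \eqref{eq:Z}.

\textbf{Step 2 (Few evaluations fall in the safe region).} For $\Delta>0$, put
\[
M_n(\Delta)=\#\{i\le n:g(\x_i)\le t-2\Delta\},\qquad z_n=\#\{1\le j<n:Z_j<j^{-d}\}.
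\]
We claim that
\begin{equation}\label{eq:M}
M_n(\Delta)\le z_n+O\big(J_n+S_n+(\log n)^{d+2}\big).
\end{equation}
Consider $3\le j<n$ with $g(\x_{j+1})\le t-2\Delta$ and $Z_j\ge j^{-d}$. At least one of three cases occurs.
\begin{itemize}
\item $\mu_j(\x_{j+1})>t-\Delta$. By \eqref{eq:online}, this happens at most $(1+\tau^2)J_n/\Delta^2$ times.
\item $\sigma_j(\x_{j+1})>1/\log j$. By \eqref{eq:count}, this happens $O((\log n)^{d+2})$ times.
\item $\pi_j(\x_{j+1})\le\Phi(-\Delta\log j)$. When $Z_j\ge j^{-d}$, this has conditional probability at most $2\eta_j+j^d\Phi(-\Delta\log j)^\alpha$. The second term is summable, so this case happens $O(S_n)$ times.
\end{itemize}
This proves \eqref{eq:M}.

\textbf{Step 3 (The misfit is small).} Apply Lemma~\ref{lem:local} to $g$ with $K=\{g\ge t\}$, obtaining $\phi_n$ and $U$. Decrease $c$ so that it serves both in that lemma and in \eqref{eq:Z}. By compactness, $g\le t-2\Delta$ outside $U$ for some $\Delta>0$. Treating the points inside and outside $U$ separately gives
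\[
\LL_n(\phi_n)\le O(\sqrt n)+O(ne^{-2cL_n})+o(1)\,M_n(\Delta).
\]
Insert \eqref{eq:M}. Since $J_n\le\LL_n(\phi_n)$, the term $o(J_n)$ can be absorbed on the left. Since also $ne^{-2cL_n}\ge n^{3/4}$, we obtain
\begin{equation}\label{eq:energy}
\LL_n(\phi_n)\le O(ne^{-2cL_n})+o(S_n+z_n).
\end{equation}
By \eqref{eq:basic}, $\|\mu_n-\phi_n\|_n^2\le\LL_n(\phi_n)=O(n)$. Lemma~\ref{lem:var}(i) with $m=0$, together with $q_j\ge\eta_jp$, gives
\begin{equation}\label{eq:L2}
\int\min\big((\mu_n-\phi_n)^2,1\big)\,p\le\frac{2\tau^2\LL_n(\phi_n)+(\log n)^{d+2}}{S_n}.
\end{equation}

\textbf{Step 4 (The case $\rho_n\to0$).} Here $z_n=O(1)$ by \eqref{eq:Z}, and $S_n\ge ne^{-cL_n}$ for large $n$. By \eqref{eq:energy}, the right side of \eqref{eq:L2} tends to zero. So $\mu_n\to g$ in measure. Together with $\sigma_n\to0$ and $|\{g=t\}|=0$, this gives $r_n\to0$. Then \eqref{eq:tv} gives $q_n\to q^\star$.

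\textbf{Step 5 (A learned region stays learned).} Assume now only that $\liminf_n\rho_n=0$. Fix a closed box $Q\subset F$, and choose $v\in(0,1)$ with $\kappa(v)\le c/2$. Call $n$ \emph{good} if $|\{\x\in Q:\mu_n(\x)\le t\}|\le v|Q|/2$. A large good $n$ has $Z_n\ge|Q|\inf p/4\ge n^{-d}$.

Choose a large $n_*$ with $\rho_{n_*}\le c/2$. For $\sqrt{n_*}\le j\le n_*$ we have $L_j\ge L_{n_*}/2$. We also have $S_j/j\ge S_{n_*}/n_*$, because the schedule is nonincreasing. Hence $\rho_j\le c$ for all these $j$.

We show by induction that every $n\ge n_*/2$ is good. Suppose that all times in $[n_*/2,n)$ are good. Then $z_n\le\sqrt{n_*}$ by \eqref{eq:Z}, while $S_n\ge S_{n_*}/2\ge\sqrt{n_*}$. So \eqref{eq:energy} gives
\[
\LL_n(\phi_n)\le\epsilon_n\max\big(S_n,\ ne^{-cL_n}\big),
\]
where the sequence $\epsilon_n\to0$ does not depend on $n_*$. There are two cases.

If $\rho_n\le c$, the maximum is $S_n$. The right side of \eqref{eq:L2} is then at most $2\tau^2\epsilon_n+(\log n)^{d+2}n^{-7/8}$.

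If $\rho_n>c$, then $n>n_*$, so all $j\in[n/2,n)$ are good. By Markov's inequality, each point of $Q$ outside a set of volume $v|Q|$ has $\mu_j>t$ for at least half of these $j$. Since $Z_j\le1$, at such points $\sum_{n/2\le j<n}q_j^\dagger\ge n\inf p/10$. Lemma~\ref{lem:var}(ii) and \eqref{eq:basic} give
\[
\sup_Q|\mu_n-\phi_n|^2\le\frac{e^{cL_n/2}}n\cdot\epsilon_n\,ne^{-cL_n}\le\epsilon_n .
\]

In both cases $\int_Q\min((\mu_n-g)^2,1)$ is bounded by a null sequence that does not depend on $n_*$. As $\min_Qg>t$, the time $n$ is good provided $n_*$ was chosen large enough. This completes the induction, and it also shows that $\mu_n\to g$ in measure on $Q$. Countably many such boxes cover $F$ up to a null set. Therefore
\[
\int_F(1-\pi_n)\,p\to0\qquad\text{and}\qquad z_n=O(1).
\]

\textbf{Step 6 (False alarms).} By \eqref{eq:energy}, $J_n=o(n)$. So \eqref{eq:M} gives $M_n(\Delta)=o(n)$ for every rational $\Delta>0$. The strong law for bounded martingale differences and \eqref{eq:tv} then give
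\[
\sum_{j<n}q_j^\dagger(\{g\le t-2\Delta\})=o(n).
\]
Since $q_j^\dagger\ge\pi_jp$, Step~5 yields $\limsup_nn^{-1}\sum_{j<n}r_j\le p(\{t-2\Delta<g\le t\})$. The right side tends to zero as $\Delta\downarrow0$, by Assumption~\ref{as:nd}. The result follows from \eqref{eq:tv} and the concavity of $r\mapsto r^\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:b}

\textbf{Step 1 (A reference problem).} Choose $v\in(0,1/2)$ with $2\kappa(v)<\liminf_n\rho_n$. Then the schedule satisfies the hypothesis of Lemma~\ref{lem:trap}. Take a closed ball $D$ inside an open ball $D'\subset\X$ with $|D'|\le v$, and put $E=\X\setminus D'$. Lemma~\ref{lem:local} with $K=\emptyset$ shows that $\HH$ is dense in $C(\X)$. So some $f\in\HH$ satisfies
\[
f\le t-1\ \text{ on }D,\qquad f\ge t+1\ \text{ on }E .
\]
Fix a smooth density $p_0$ supported in $D$, with $p_0\ge1$ on some ball $D_0\subset D$. For a large integer $n_0$, put
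\[
\theta=n_0^{-2},\qquad p=\theta+(1-\theta)p_0 .
\]
We use Lemma~\ref{lem:trap} with $\Delta=\Lambda=1$. All limits below are as $n_0\to\infty$.

\textbf{Step 2 (The first $n_0$ draws).} Run the sampler with $f$ as the limit state. By \eqref{eq:basic}, $|\mu_j-f|\le\|f\|_\HH\,\sigma_j$. Hence $\pi_j\ge\beta_0:=\Phi(-\|f\|_\HH)$ on $E$, and $Z_j\ge\theta\beta_0/2$. Splitting $D$ according to whether $\sigma_j>1/\log n_0$ gives
\[
q_j^\dagger(D)\le q_j(\{\sigma_j>1/\log n_0\})+2\eta_j+\frac{2n_0^2}{\beta_0}\,\Phi\big(\|f\|_\HH-\log n_0\big)^\alpha .
\]
Sum over $j<n_0$, take expectations, and use \eqref{eq:count}:
\[
\E\sum_{j<n_0}q_j^\dagger(D)\le C(\log n_0)^{d+2}+2S_{n_0}+o(1)=o(n_0).
\]
By Markov's inequality and \eqref{eq:lower}, with probability $1-o(1)$ we have $\sum_{n_0/2\le j<n_0}q_j^\dagger\ge\beta_0n_0/4$ on $E$. By Lemma~\ref{lem:var}(ii), the variance bound in \eqref{eq:entry} holds with probability $1-o(1)$.

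\textbf{Step 3 (Adding a failure region).} The ball $D_0$ contains at least $n_0^{3/2}/C$ disjoint open balls of volume $n_0^{-3/2}$. The first $n_0$ draws of the reference run visit at most $n_0$ of them. So one deterministic ball $B$ is visited with probability $O(n_0^{-1/2})$. Let $\mathbf c$ and $r$ be its center and radius, put $A=4(\|f\|_\infty+|t|+1)$, and define
\[
g(\x)=f(\x)+A\,\one_B(\x)\exp\Big(-\frac1{1-|\x-\mathbf c|^2/r^2}\Big).
\]
This function is smooth, and it is analytic off $\partial B$. On $\partial B$ it is at most $t-1$. On the concentric ball of radius $r/2$ it exceeds $t$, since $e^{-4/3}>1/4$. The set $\{g=t\}$ is null, because $f$ on $\X$ and $g$ on $B$ are nonconstant analytic functions. So Assumptions~\ref{as:nd} and~\ref{as:an} hold.

The set $F$ is the disjoint union of $\{f>t\}$ and $F'=F\cap B$, and
\[
p(\{f>t\})\le n_0^{-2},\qquad 2^{-d-1}n_0^{-3/2}\le p(F')\le Cn_0^{-3/2}.
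\]
Thus $P_F\to0$ and $p(F')/P_F\to1$.

\textbf{Step 4 (Conclusion).} Drive the runs on $f$ and on $g$ with the same randomness. They agree until a draw lands in $B$. So the run on $g$ satisfies \eqref{eq:entry} with probability $1-o(1)$. By Lemma~\ref{lem:trap}, $q_n\to q^f$ with probability $1-o(1)$. On that event $q_n(F')\to0$, whereas $q^\star(F')=p(F')/P_F$. Proposition~\ref{prop:cost} gives $V(q_n)\to\infty$. It remains to take $n_0$ large enough.\qed

\medskip
\emph{Estimated hyperparameters.} For the SE kernel, part (b) also holds when the length scale, amplitude and nugget are chosen from the data at each step, within a fixed compact subset of $(0,\infty)^3$. Let $[\ell_-,\ell_+]$ contain the length scales. Take $f$ in the native space for $\ell_+$, and let $\bar\sigma_n$ be the posterior standard deviation of a fixed model with length scale $\ell_-$. Comparing spectral densities shows that the norm of $f$ is bounded over all the models and that $\sigma_n\le C\bar\sigma_n$. Sections~\ref{app:trap} and~\ref{app:b} then apply with $\bar\sigma_n$ in \eqref{eq:entry}, in the definition of a locked time, and in the splitting of $D$.

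\subsection{Proof of Proposition~\ref{prop:safe}}\label{app:safe}

(i) By Jackson's theorem, a Lipschitz function on $\X$ is within $O(1/N)$ of $\PP_N$. Lemma~\ref{lem:degree}(ii) then gives $\phi_n\in\HH$ with $\|\phi_n-g\|_\infty=O(1/L_n)$ and $\LL_n(\phi_n)=O(n/L_n^2)=o(S_n)$. Inequality \eqref{eq:L2} holds for these $\phi_n$ by the same derivation. We conclude as in Step~4 of Section~\ref{app:a}.

(ii) The unit ball of $\HH$ is equicontinuous. So the functions $\sigma_n$ are equicontinuous and decrease to a continuous limit. For the same reason, the count in \eqref{eq:count} is finite for each $s>0$. Suppose that the limit exceeds some $s>0$ on a ball with rational center and radius. Since $|\mu_n-g|\le\|g\|_\HH\,\sigma_n$, on that ball
\[
\pi_n\ge\Phi\big(-\|g\|_\HH-\|g-t\|_\infty/s\big)\qquad\text{for all }n .
\]
By \eqref{eq:tv} and L\'evy's lemma, the ball is then sampled infinitely often, which contradicts the finite count. Hence $\sigma_n\to0$ and $\mu_n\to g$ almost surely. This gives $r_n\to0$, and \eqref{eq:tv} completes the proof.\qed

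\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

Let $U\supset\{f\ge t\}$ be a relatively open set on which $g=f$, and put $D=\X\setminus U$. For small $\Delta>0$, we have $f\le t-\Delta$ on $D$, and $E=\{f\ge t+\Delta\}$ has positive volume. Choose $v\in(0,1)$ with $|E|\ge1-v$. Here $\rho_n\to\infty$, so Lemma~\ref{lem:trap} applies for large $n_0$, with $A=1+\|g-f\|_\infty$, $\theta=\inf p$ and $\Lambda=\sup p/\inf p$.

It remains to show that \eqref{eq:entry} has positive probability. Apply Lemma~\ref{lem:var}(ii) to independent uniform draws from $E$, that is, with $q_j=q_j^\dagger=\one_E/|E|$. For large $n_0$, this shows that the designs in $E^{n_0}$ satisfying \eqref{eq:entry} form a set of positive volume. The actual sampler has $q_j\ge\eta_j\inf p>0$, so it produces such a design with positive probability.\qed

\subsection{Proof of Theorem~\ref{thm:interp}}\label{app:interp}

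We use the following result of Yarotsky \cite[Theorem~1 and Lemma~3]{YarInt}. Let $x_1,\dots,x_n\in[0,1]$ be distinct, and let $\lambda_1,\dots,\lambda_n\in[-R,R]$ be distinct. Let $Iu$ interpolate $u\in C^n[0,1]$ at the $x_i$ from the span of the functions $e^{\lambda_ix}$. Then, for $x_0=x\in[0,1]$,
\[
u(x)-Iu(x)=\frac{\prod_{i=1}^n(x-x_i)}{n!}\;
\E\Big[W\cdot\Big(\prod_{i=1}^n\Big(\frac d{ds}-\lambda_i\Big)u\Big)(\xi)\Big].
\]
Here $\xi=\sum_{i=0}^n|v_i|^2x_i$, the vector $(v_i)$ is uniform on the unit sphere of $\mathbb C^{n+1}$, and $W$ is a random weight in $[e^{-R},e^R]$.

\textbf{Step 1 (The interpolation error).} Let $w(x)=e^{-x^2/(2\ell^2)}$ and $u(x)=1/(x+\varepsilon)$. The design points are almost surely distinct, and $\mu_n=w\,Iu$ with $\lambda_i=x_i/\ell^2\ge0$. As $u$ is completely monotone,
\[
\prod_{i=1}^n\Big(\lambda_i-\frac d{ds}\Big)u(s)\ge\frac{n!}{(s+\varepsilon)^{n+1}} .
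\]
Jensen's inequality now gives
\begin{equation}\label{eq:runge}
g(x)-\mu_n(x)=H_n(x)\prod_{i=1}^n(x_i-x),\qquad
H_n(x)\ge\frac{e^{-3/(2\ell^2)}}{(\bar x_n+\varepsilon)^{n+1}},
\end{equation}
where $\bar x_n=\E\xi$ is the mean of $x,x_1,\dots,x_n$.

\textbf{Step 2 (A concentrated design causes divergence).} Let $n$ be large, and suppose that at most $n/100$ of the first $n$ points lie outside $F$. Take $n/2\le j\le n$ and $x\in[1/2,1]$. At most $j/50$ of the first $j$ points lie outside $F$, so $\bar x_j+\varepsilon\le1/10$. Each point in $F$ has $|x_i-x|\ge2/5$.

For each $y\in[0,1]$ we have $\int_0^1\log(1/|y-x|)\,dx\le2$. By Markov's inequality, the product of $|x_i-x|$ over the points outside $F$ with $i\le j$ is at least $2^{-j}$, except for $x$ in a set of length at most $2/(50\log2)<0.06$. Off that set, \eqref{eq:runge} gives
\[
|g(x)-\mu_j(x)|\ge e^{-3/(2\ell^2)}\,2^j>t+\|g\|_\infty .
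\]

\textbf{Step 3 (The sign alternates).} Let $n/2\le j<n-1$, and suppose that $x_{j+1}\in F$. By \eqref{eq:runge}, the errors at times $j$ and $j+1$ have opposite signs almost everywhere on $[1/2,1]$. So for one $i\in\{j,j+1\}$, we have $\mu_i>t$ on a subset of $[1/2,1]$ of length at least $(0.5-0.12)/2=0.19$. For that $i$,
\[
\int_{F^c}\pi_i^\alpha\ge0.095,\qquad\int_F\pi_i^\alpha\le0.01,\qquad\text{and hence}\qquad q_i^\dagger(F^c)\ge0.9 .
\]
For large $n$ there are at least $0.23n$ disjoint pairs $\{j,j+1\}$ of this kind. By \eqref{eq:tv},
\[
\sum_{j<n}q_j(F^c)\ge0.207n-2S_n\ge0.2n .
\]

\textbf{Step 4 (Conclusion).} By the martingale strong law, the number of the first $n$ points that lie outside $F$ is almost surely $\sum_{j<n}q_j(F^c)+o(n)$. By Step~3, the supposition of Step~2 therefore fails for all large $n$. The same law then gives $\sum_{j<n}q_j(F^c)\ge n/100-o(n)$. Finally, $\|q_j-q^\star\|_{\TV}\ge q_j(F^c)$.\qed

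\begin{thebibliography}{99}

\bibitem{RB} A. Renganathan and A. S. Booth. Surrogate-guided adaptive importance sampling for failure probability estimation. arXiv:2603.20959, 2026.

\bibitem{Dubourg} V. Dubourg, B. Sudret and F. Deheeger. Metamodel-based importance sampling for structural reliability analysis. \emph{Probabilistic Engineering Mechanics}, 33:47--57, 2013.

\bibitem{Dalbey} K. R. Dalbey and L. P. Swiler. Gaussian process adaptive importance sampling. \emph{International Journal for Uncertainty Quantification}, 4(2), 2014.

\bibitem{Hesterberg} T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics}, 37:185--194, 1995.

\bibitem{DP} B. Delyon and F. Portier. Safe adaptive importance sampling: a mixture approach. \emph{Annals of Statistics}, 49(2), 2021.

\bibitem{YarEI} D. Yarotsky. Examples of inconsistency in optimization by expected improvement. \emph{Journal of Global Optimization}, 56, 2013. arXiv:1109.1320.

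\bibitem{VB} E. Vazquez and J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479, 2009.

\bibitem{KO} T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

\bibitem{BK} I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. arXiv:2111.05008, 2021.

\bibitem{Shimodaira} H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{Journal of Statistical Planning and Inference}, 90:227--244, 2000.

\bibitem{DT} L. Demanet and A. Townsend. Stable extrapolation of analytic functions. \emph{Foundations of Computational Mathematics}, 19, 2019.

\bibitem{ST} E. B. Saff and V. Totik. Polynomial approximation of piecewise analytic functions. \emph{Journal of the London Mathematical Society}, 39, 1989.

\bibitem{PD} R. B. Platte and T. A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. \emph{SIAM Journal on Numerical Analysis}, 43:750--766, 2005.

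\bibitem{YarInt} D. Yarotsky. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. \emph{Journal of Approximation Theory}, 166, 2013. Numbering as in arXiv:1205.5961.

\bibitem{Kanagawa} M. Kanagawa, P. Hennig, D. Sejdinovic and B. K. Sriperumbudur. Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582, 2018.

\bibitem{ZK} F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. \emph{Theoretical Computer Science}, 473, 2013.

\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Mathematics of the USSR-Izvestiya}, 7, 1973.

\bibitem{SHS} I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Transactions on Information Theory}, 52:4635--4643, 2006.

\bibitem{Kirov} G. H. Kirov. A generalization of the Bernstein polynomials. \emph{Mathematica Balkanica}, 6, 1992.

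\end{thebibliography}
\end{document}
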